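# A short proof of the greedy algorithm for the inverse Fermat-Weber problem with unit cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the inverse Fermat-Weber problem the weights of $n$ points in the plane are adjusted, within given bounds and as cheaply as possible, so that a prescribed point becomes a Euclidean 1-median. For unit cost and a prescribed point different from the given ones, Burkard, Galavii and Gassner showed that a greedy algorithm solves this problem in $O(n\log n)$ time. We give a short proof of their theorem. The weight changes made by the algorithm fill an arc of the unit circle. The chord of this arc yields one inequality, which certifies optimality when the algorithm succeeds and infeasibility when it does not.

## 1 Inverse median problems

An *inverse location problem* starts from a fixed site and asks for the cheapest change of the data under which this site is optimal. Burkard, Pleschiutschnig and Zhang [3] solved the inverse 1-median problem with variable weights in $O(n\log n)$ time on trees and in the rectilinear plane. Galavii [8] obtained linear time on trees. Baroughi Bonab, Burkard and Alizadeh [1] varied the coordinates instead of the weights, and Fathali [7] proposed a row generation method which also covers $L_p$ distances.

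The Euclidean problem with variable weights was treated by Burkard, Galavii and Gassner [2]. If the prescribed point is not a given point, the problem is a linear program with two equations, an observation which they attribute to Plastria. The general linear time method of Megiddo and Tamir [11] therefore applies. The main theorem of [2] is that, for unit cost, one sorting and a greedy pass suffice. Its proof assigns an efficiency to each pair of points and differentiates it with respect to their slopes. It then decomposes an optimal solution into changes of pairs, inserts the greedy pair by an exchange argument, and concludes by induction. We know of no other proof.

In this paper we keep the algorithm of [2] and replace its analysis. Only the final state of the algorithm is examined, and it is compared term by term with an arbitrary feasible solution. This kind of comparison is classical. It is weak Lagrangian duality, as used for the continuous knapsack problem (Dantzig [4]) and in the easy half of the Neyman-Pearson lemma (see Dantzig and Wald [5]). Drawing vectors together with their negatives, and reading off an optimum from a line through two of them, goes back to Elfving [6], whose problem has no upper bounds. What we add is the observation that the chord through the last greedy pair supplies the multipliers.

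Section 2 states the problem. Section 3 contains the algorithm and the complete proof (Subsection 3.1), followed by an example and a remark on other costs and norms. Section 4 deals briefly with a prescribed point which is one of the given points.

## 2 The problem and its optimality criterion

Let $P_1,\dots,P_n$ be points in the plane with weights $w_i\ge 0$, and let $P_0$ be a further point, different from all of them. If $P_0$ is itself a given point, it carries a weight $w_0\ge0$. Otherwise we put $w_0=0$. A *1-median* is a minimizer of $f(P)=\sum_{i=0}^n w_i\|P-P_i\|$. Write

$$u_i:=\frac{P_i-P_0}{\|P_i-P_0\|},\qquad R(w):=\sum_{i=1}^n w_iu_i .$$

The following criterion is well known, see Kuhn [10].

**Theorem 2.1.** *The point $P_0$ is a 1-median if and only if $\|R(w)\|\le w_0$.*

**Proof.** The function $f$ is convex, and its one-sided derivative at $P_0$ along a unit vector $e$ is $w_0-\langle R(w),e\rangle$. □

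Now let bounds $0\le\underline w_i\le w_i\le\overline w_i$ be given. The *inverse Fermat-Weber problem* asks for weights $w_i^*\in[\underline w_i,\overline w_i]$ which make $P_0$ a 1-median and minimize $\sum_i c_i|w_i^*-w_i|$, where $c_i\ge0$. *Unit cost* means that all $c_i$ equal 1. Running times count comparisons and arithmetic operations on real numbers, including square roots.

## 3 The inverse problem for $P_0\ne P_j$

Suppose that $P_0$ is not a given point, so that we must achieve $R(w^*)=0$. We assume unit cost, and that $P_0,\dots,P_n$ do not lie on one line. The latter holds in the setting of [2], where $P_0$ is interior to the convex hull of the other points. It can always be arranged by adding one point whose weight and bounds are zero. Rotate the plane so that $R(w)=(0,-G)$ with $G\ge0$.

Each point $P_i$ offers two *moves*. Raising its weight shifts $R$ in direction $u_i$, with *capacity* $\overline w_i-w_i$. Lowering it shifts $R$ in direction $-u_i$, with capacity $w_i-\underline w_i$. Number the $2n$ moves counterclockwise: move $j$ has capacity $b_j$ and direction $v_j=(x_j,y_j)=(\cos\theta_j,\sin\theta_j)$, where

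$$-\frac\pi2<\theta_1\le\dots\le\theta_n\le\frac\pi2,\qquad \theta_{n+j}=\theta_j+\pi\quad(j=1,\dots,n),\tag{1}$$

and moves $j$ and $n+j$ belong to the same point. Ties among the first $n$ moves are broken arbitrarily. Thus $x_j\ge0$ for $j\le n$ and $x_j\le0$ for $j>n$. Since the points are not collinear, $\theta_1<\theta_n$.

If move $j$ is used by the amount $z_j$, the problem becomes

$$\min\ C(z):=\sum_{j=1}^{2n}z_j\qquad\text{s.t.}\quad\sum_{j=1}^{2n}z_jv_j=(0,G),\quad 0\le z_j\le b_j\ \text{ for all } j.\tag{2}$$

Indeed, feasible weights give a feasible $z$ of the same cost, and a feasible $z$ gives feasible weights of cost at most $C(z)$.

### 3.1 The greedy algorithm and its chord

The algorithm grows an arc downwards from the top of the unit circle. It uses the two end moves $s\le n<t$ in the proportion in which their horizontal effects cancel. The variable $g$ is the vertical gap that remains.

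---

**Algorithm 1** The greedy algorithm of [2], written in terms of moves

> Number the moves as in (1). Set $z:=0$, $g:=G$, $s:=n$, $t:=n+1$.
>
> **while** $\theta_t-\theta_s<\pi$ **do**
>
> 1. Put $D:=x_sy_t-x_ty_s$. Take the largest $\varepsilon$ with $z_s+\varepsilon|x_t|\le b_s$, $\ z_t+\varepsilon x_s\le b_t$ and $\varepsilon D\le g$.
> 2. Add $\varepsilon|x_t|$ to $z_s$, add $\varepsilon x_s$ to $z_t$, and subtract $\varepsilon D$ from $g$.
> 3. If $g=0$, return $z$.
> 4. If $z_s=b_s$, set $s:=s-1$. Otherwise set $t:=t+1$.
>
> **end while**
>
> Report that the problem is infeasible.

---

In the language of [2], the free points are those owning the moves $t-n,\dots,s$, and their slopes are the numbers $\tan\theta_j$. So each iteration makes the largest possible change on a free point of greatest slope and a free point of least slope. Points on the vertical axis, which are preprocessed in [2], here simply come first. If two moves fill up together, they are passed one at a time, using iterations with $\varepsilon=0$.

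We first record what the algorithm maintains.

**Lemma 3.1.** *Algorithm 1 stops after at most $n-1$ iterations. Throughout, $0\le z_j\le b_j$ for all $j$, and*

$$\sum_j z_jv_j=(0,G-g),\tag{3}$$

$$z_j=b_j\ \text{ if } s<j<t,\qquad z_j=0\ \text{ if } j<s\text{ or }j>t.\tag{4}$$

*If it reports infeasibility, then $\theta_t-\theta_s=\pi$ and $g>0$.*

**Proof.** In each iteration $D=\sin(\theta_t-\theta_s)>0$, so $\varepsilon$ exists and is nonnegative. Equation (3) is preserved because $|x_t|v_s+x_sv_t=(0,D)$. If $g$ stays positive, then move $s$ or move $t$ is full, by the maximality of $\varepsilon$. Hence Step 4 passes only full moves, which gives (4).

The difference $t-s$ starts at 1 and grows by 1 in Step 4. Since $\theta_{s+n}=\theta_s+\pi$, the loop ends at the latest when $t-s=n$, and $\theta_t-\theta_s$ never exceeds $\pi$. Finally, the loop is entered because $\theta_1<\theta_n$, so infeasibility is reported only after Step 3 has found $g>0$. □

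The next two statements contain Theorem 3.6 and Proposition 3.7 of [2].

**Theorem 3.2.** *If problem (2) is feasible, Algorithm 1 returns an optimal solution. Otherwise it reports infeasibility.*

**Proof.** Consider the final values of $z,g,s,t$. We first check that $x_s>x_t$. This is clear if $x_s>0$. If $x_s=0$, then $x_s$ was zero in every iteration, so the capacity $b_t$ never restricted $\varepsilon$ and $t$ is still $n+1$. Then $\theta_t=\theta_1+\pi<3\pi/2$, and so $x_t<0$.

The line through $v_s$ and $v_t$ therefore has an equation $y=\beta x+\gamma$, with

$$\gamma=\frac{x_sy_t-x_ty_s}{x_s-x_t}=\frac{\sin(\theta_t-\theta_s)}{x_s-x_t}.$$

Let $h_j:=y_j-\beta x_j-\gamma$ be the height of $v_j$ above this line. As $v_t$ lies to the left of $v_s$, the counterclockwise arc from $v_s$ to $v_t$ lies above the line, and the rest of the circle lies below it. Hence $h_j>0$ implies $s<j<t$, and $h_j<0$ implies $j<s$ or $j>t$. By (4), *every move above the line is full and every move below it is unused.*

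Consequently, if $z'$ is any feasible solution of (2), then $(z_j-z_j')h_j\ge0$ for every $j$. Summing over $j$ and using (3), we obtain

$$0\le\sum_j(z_j-z_j')(y_j-\beta x_j-\gamma)=-g+\gamma\,\bigl(C(z')-C(z)\bigr).\tag{5}$$

If the algorithm returns $z$, then $g=0$ and $\gamma>0$. So $z$ is feasible by (3), and (5) gives $C(z)\le C(z')$. If it reports infeasibility, then $g>0$ and $\gamma=0$. So (5) is impossible, and no feasible $z'$ exists. □

**Proposition 3.3.** *Algorithm 1 makes at most $n-1$ weight exchanges and runs in $O(n\log n)$ time. In the solution returned, all but at most two of the changed weights are at one of their bounds.*

**Proof.** The numbering (1) requires one sorting by slope. Each of the at most $n-1$ iterations takes constant time, and no angles are needed since the loop condition is equivalent to $D>0$. When $z$ is returned we have $t-s<n$, so the moves $s,\dots,t$ belong to different points. By (4) only the weights of these points can have changed, and all except those of moves $s$ and $t$ are at a bound. □

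### 3.2 Numerical example

Let $P_0=(0,0)$ and take the data of Table 1, for which $R(w)=(0,-15)$.

| $i$ | $P_i=u_i$ | $w_i$ | $\underline w_i$ | $\overline w_i$ |
|---|---|---|---|---|
| 1 | $(3/5,\ 4/5)$ | 25 | 20 | 30 |
| 2 | $(-4/5,\ -3/5)$ | 15 | 10 | 20 |
| 3 | $(-3/5,\ 4/5)$ | 5 | 0 | 15 |
| 4 | $(0,\ -1)$ | 30 | 28 | 30 |

Table 1: An instance with four points.

The directions $v_1,\dots,v_5$ are $-u_3,-u_2,u_1,-u_4,u_3$. There are three iterations.

- For $(s,t)=(4,5)$, weight $w_4$ drops by 2 to its lower bound, and $g=13$.
- For $(s,t)=(3,5)$, weights $w_1$ and $w_3$ rise by 5. Now $w_1$ is at its upper bound, and $g=5$.
- For $(s,t)=(2,5)$, weight $w_2$ drops by 3 and $w_3$ rises by 4, and $g=0$.

The result is $w^*=(30,12,14,28)$, at cost 19. The final chord lies on the line $y=(5-x)/7$. Only $v_3$ and $v_4$ are above it, at heights $6/35$ and $2/7$. Every feasible $z'$ therefore satisfies

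$$15-\tfrac57\,C(z')=\sum_jz_j'h_j\le5\cdot\tfrac6{35}+2\cdot\tfrac27,$$

which says that $C(z')\ge19$.

### 3.3 Remark on other costs and norms

The proof needs only that a chord leaves one arc on or above it and the other on or below it. This holds on the boundary of every convex body symmetric about the origin. With $\theta_j$ denoting polar angles, $D$ is then a positive multiple of $\sin(\theta_t-\theta_s)$, and nothing else changes. Theorem 3.2 and Proposition 3.3 thus extend to two further settings.

First, let the costs $c_i$ be positive, and suppose that all vectors $\pm u_i/c_i$ lie on the boundary of their convex hull. Using them as directions and multiplying the capacities by $c_i$ again gives a problem of the form (2). Some hypothesis is needed, by the counterexample in [2, Subsection 3.3]. In that example $u_2/c_2=\frac27\,u_1/c_1+\frac17\,u_3/c_3$ is interior to the hull.

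Second, keep unit cost and measure distances by a norm $N$ which is differentiable away from the origin, such as $L_p$ with $1<p<\infty$. The median condition is then $\sum_i w_i^*u_i=0$ with $u_i:=\nabla N(P_i-P_0)$. These vectors lie on the unit circle of the dual norm, so the algorithm and its proof apply to them, provided they are not all parallel.

## 4 The inverse problem for $P_0=P_j$

Suppose now that $P_0$ has a weight of its own, which may also be changed. In [2] the median condition is squared, and a convex problem is recovered for unit cost by first determining the optimal weight of $P_0$. This step can be omitted if the condition is left unsquared.

**Proposition 4.1.** *If $P_0$ is a given point, the inverse Fermat-Weber problem is a convex program for all nonnegative cost coefficients.*

**Proof.** By Theorem 2.1, we minimize $\sum_{i=0}^nc_i|w_i^*-w_i|$ over a box, subject to $\|R(w^*)\|-w_0^*\le0$. Since $R$ is linear, both functions are convex in $w^*$. □

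The final step of [2], an application of the ellipsoid method [9], can now be taken directly. It solves the problem in polynomial time to any fixed precision in the cost and in the constraint.

## 5 Conclusion

For unit cost and a prescribed point different from the given ones, the correctness of the greedy algorithm follows from the position of its last chord: the moves above it are exhausted and the moves below it are untouched. Inequality (5) turns this into a certificate of optimality or of infeasibility. No comparison of efficiencies, decomposition of optimal solutions or exchange argument is required.
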